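# Finite-Memory Control of POMDPs: Plan Witnesses and the Exact Loss Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Limiting a controller to $B$ bits of memory causes a value loss $D_e(B)$ in a partially observable Markov decision process (POMDP) $e$. Kutay, Eryilmaz and Shroff bounded this loss from below using decision witnesses, and asked how it decays with $B$ in a given model. Their bound concerns a single decision and vanishes once the memory can store an action. We introduce witnesses for entire plans and obtain a converse that is at least as strong in every POMDP. Our main result is that this converse is tight, model by model, whenever the transitions are action-independent or each observation is compatible with at most two states. A controller with $B+o(B)$ bits then attains it up to a factor $2^{o(B)}$ and a superexponentially small term. The converse therefore gives the exact exponential decay rate of $D_e(B)$, without mixing, positivity or action-gap assumptions. A counterexample shows that tightness can fail outside these two classes.

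## 1 Introduction

A finite memory restricts a controller in two ways. At each time, it must describe the past by one of $2^B$ labels. It must also compute each label from the preceding one, without returning to the history. The first restriction is a static compression problem. The second couples all times, which makes the memory–performance curve hard to determine.

Kutay, Eryilmaz and Shroff [1] use the first restriction to prove a converse. They identify beliefs that require different actions and apply Fano's inequality. There can be no more such classes of beliefs than there are actions, so their Theorem 1 gives zero whenever $2^B\ge|\mathcal A|$. They close by asking how the loss of a given POMDP shrinks with $B$, and how closely constructions can follow a converse. We strengthen their theorem and answer this question, at the level of exponents, for two classes of models.

**Related Work.** Conditional plans and their value vectors go back to [2]. Point-based backups [3], covers of reachable beliefs [4], and finite-model or finite-memory approximations [5, 6] give upper bounds on approximation loss.

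Apart from [1], the closest work is that of Feng and Meng [7]. They prove a quantization converse for sequence generation and determine, up to constant factors, the number of bits needed to predict or generate positive two-state hidden Markov models. They also show that maintaining a window statistic can take far more memory than describing it. We treat arbitrary rewards and match the number of bits to first order.

Several of our tools are known. The witness functional is the linear programming dual for $k$-median, and its rounding is standard [8, 9]. Related one-shot bounds for source coding appear in [10, 11]. Our decomposition into regular sets is inspired by Forster decomposition [12] and uses the determinant argument behind barycentric spanners [13]. We also use an entropy analogue of ball growing [14] and the Vapnik–Chervonenkis theorem [15]. The new step converts unrelated static codes, one for each time, into a single recursive memory of nearly the same size.

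**Contributions.**

1. **A stronger converse.** Theorem 1 holds for every finite POMDP and dominates Theorem 1 of [1] for every controller, time and decision witness. Proposition 1 gives a four-state model where the earlier bound is always zero and ours is sharp up to a constant.

2. **Matching controllers.** Theorem 2 and Corollary 1 show that the converse has the exact exponent for every action-independent POMDP, with any number of states. This class contains all three worked examples of [1]. The same holds for controlled POMDPs with at most two states per observation.

3. **A limit on static converses.** Proposition 2 shows that, in general controlled models, the two exponents can differ by an arbitrarily large factor.

*Notation.* Logarithms are binary, $(z)_+=\max\{z,0\}$, and $\delta_s$ is a point mass. Budgets $B$ are nonnegative integers.

## 2 POMDPs under a Memory Budget

We use the model of [1]. A POMDP $e$ has finite state, action and observation sets $\mathcal S,\mathcal A,\mathcal Y$, kernels $P(s'\mid s,a)$ and $O(y\mid s)$, reward $r(s,a)$, initial law $\xi$, and discount $\gamma\in(0,1)$. Put $d=|\mathcal S|$. Outside the examples, we scale rewards to $[0,1-\gamma]$, so values lie in $[0,1]$.

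**Definition 1 (Finite-state controllers).** A controller $\kappa\in\Pi_B$ has a memory $Z_t$ with at most $2^B$ values. It draws $Z_0$ given $Y_0$, then $A_t$ given $(Z_t,Y_t)$, and $Z_{t+1}$ given $(Z_t,Y_t,A_t)$. These rules may depend on time. With $V^*$ the optimal full-history value, set
$$D_e(B)=\inf_{\kappa\in\Pi_B}(V^*-V^\kappa).$$

Let $\bar b_t$ and $b_t$ be the conditional laws of $S_t$ given the history just before and just after $Y_t$ arrives. Write $\mu_t^\pi$ for the finitely supported law of $\bar b_t$ under a policy $\pi$. With $g(b,a)=V^*(b)-Q^*(b,a)\ge0$, the Bellman equation telescopes to
$$V^*-V^\pi=\sum_{t\ge0}\gamma^t\,\mathbb E^\pi g(b_t,A_t).\tag{1}$$

A *plan* $\sigma$ assigns an action to every nonempty observation string. Its value $v_\sigma(x)$ is linear in the initial law $x$. Define
$$U(x)=\max_\sigma v_\sigma(x),\qquad R(x,\sigma)=U(x)-v_\sigma(x).$$
We call $R$ the regret. Let $R_n(x,\sigma)$ be the sum of the first $n$ terms of (1) for plan $\sigma$ and initial law $x$. Then $R_\infty=R$ and $0\le R-R_n\le\gamma^n$.

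## 3 Lower Bounds via Plan Witnesses

We first recall the bound to be improved. A *decision witness* [1] has a label $\Theta_t=\psi(b_t)\in\{0,\dots,N\}$ with $N\ge2$, an event $E_t=\{\Theta_t\ne0,\ Y_t\in\mathcal Y_0\}$, and actions $a^*(i,y)$ that are distinct for distinct labels $i$. On $E_t$, every action other than $a^*(\Theta_t,Y_t)$ satisfies $g(b_t,a)\ge\eta_0$. Theorem 1 of [1] states that $V^*-V^\kappa$ is at least
$$F_t^\kappa=\gamma^t\eta_0\,\mathbb P^\kappa(E_t)\inf_{\tilde Z}\left(\frac{H(\Theta_t\mid Y_t,E_t)-I(\Theta_t;\tilde Z\mid Y_t,E_t)-1}{\log N}\right)_+,$$
where $\tilde Z$ ranges over summaries of the history, including $Y_t$, with at most $2^B$ values.

A memory state determines the controller's response to every future observation string. We therefore test it against plans, and we let the margin vary with the belief.

**Definition 2 (Plan witness).** Let $X$ have a finitely supported law $\mu$ on $\Delta(\mathcal S)$. A *plan witness* of depth $1\le n\le\infty$ is a function $\eta:\operatorname{supp}\mu\to[0,\infty)$. Its value against $M$ memory states is
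$$\mathbb E\,\eta(X)-M\sup_\sigma\mathbb E\big(\eta(X)-R_n(X,\sigma)\big)_+.\tag{2}$$
Let $\Phi_n(\mu,M)$ be the supremum of (2) over $\eta$. The *witness bound* is
$$W_e(B)=\inf_\pi\max\Big\{V^*-V^\pi,\ \sup_{t\ge0}\gamma^t\Phi_\infty(\mu_t^\pi,2^B)\Big\},$$
where $\pi$ ranges over all policies, with no memory constraint.

**Theorem 1 (Plan witness lower bound).** *Let $e$ be any finite POMDP and let $\kappa\in\Pi_B$.*

*(i) For any disjoint time windows $[t_i,t_i+n_i)$,*
$$\sum_i\gamma^{t_i}\Phi_{n_i}(\mu_{t_i}^\kappa,2^B)\le V^*-V^\kappa.$$
*In particular, $W_e(B)\le D_e(B)$.*

*(ii) Every decision witness at time $t$ satisfies $F_t^\kappa\le\gamma^t\Phi_1(\mu_t^\kappa,2^B)$.*

*Proof.* See Appendix A.

**Interpretation of Theorem 1.**

- *Margin.* The witness claims a loss $\eta(x)$ at belief $x$. The supremum in (2) is the most that one plan can save against this claim, and the memory supplies only $M$ plans.
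- *Depth.* The quantity $\Phi_n$ is nondecreasing in $n$. Depth one already recovers the bounds $F_t^\kappa$ and their sum over time. Greater depth detects information that matters only later.
- *Choice of policy.* If transitions are action-independent, then $\mu_t^\pi=\mu_t$ for every $\pi$. In that case $W_e(B)=\sup_t\gamma^t\Phi_\infty(\mu_t,2^B)$, a supremum over single witnesses.

**A sharp bound at every budget.** Let the observations be independent uniform signs. A hidden sign, initially uniform, keeps its value with probability $1/\sqrt2$ at each step and otherwise copies the current observation. The controller earns $1$ for guessing the hidden sign. There are two actions, so $N=2$ and $F_t^\kappa=0$ for every decision witness.

**Proposition 1 (Sign-tracking example).** *For each $\gamma\in(0,1)$, both $W_e(B)$ and $D_e(B)$ are $\Theta\big((\gamma^3/16)^B\big)$.*

*Proof.* See Appendix B.

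## 4 Controllers That Match the Converse

### 4.1 Performance Bounds

The agreement in Proposition 1 persists, up to subexponential factors, throughout two classes of models.

**Theorem 2 (Tightness of plan witnesses).** *There are $C,c>0$, depending only on $|\mathcal S|,|\mathcal A|,|\mathcal Y|$ and $\gamma$, such that the following hold for all integers $B\ge0$ and $L\ge2$.*

*(a) If each observation has positive probability in at most two states, then*
$$D_e\big(B+\lceil4\log L+C\rceil\big)\le CL\,\big(W_e(B)+2^{-L}\big).$$

*(b) If the transition kernel does not depend on the action, then*
$$D_e\big(B+\lceil CL^{1-c}\rceil\big)\le2^{CL^{1-c}}\big(W_e(B)+2^{-L}\big).$$

**Corollary 1 (Exact loss exponent).** *Under either hypothesis,*
$$\liminf_{B\to\infty}\frac1B\log\frac1{D_e(B)}=\liminf_{B\to\infty}\frac1B\log\frac1{W_e(B)}$$
*in $[0,\infty]$, and the same holds with $\limsup$.*

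*Proof of both statements.* See Appendix C.

**Interpretation of Theorem 2.**

- *The obstacle.* If all witnesses have small value, each time has a small codebook of good plans. Selecting a plan from it may require the whole history. Once histories have been merged, the resulting average beliefs need not be served by later codebooks.
- *Two states per observation.* Beliefs lie on finitely many segments. There, one good codebook lets us prune any other set of plans to nearly the same size. This case covers all two-state POMDPs and all models with an observed component and one hidden bit.
- *Action-independent transitions.* We repair later codebooks by plurality votes among their plans. An entropy argument shows that few different votes are needed.
- *Time dependence.* Both constructions use a fixed action after $O(L)$ steps. A clock of $O(\log L)$ bits makes them time-invariant, so Corollary 1 also holds for time-invariant controllers.

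### 4.2 A Limit for General Controlled Models

A controller may be able to postpone a task that requires memory. If memory is limited at only one time, postponement avoids the limit. A finite-state controller faces the same limit later.

**Proposition 2 (Failure outside the two classes).** *For every integer $m\ge2$, there is a finite POMDP with two actions and $\gamma=1/2$ such that*
$$W_e(B)=O(2^{-4B}),\qquad D_e(B)=\Omega(2^{-6B/m}).$$
*Moreover, uniformly in $t$, loss $O(2^{-4B})$ is achievable when the memory limit is imposed only at time $t$.*

*Proof.* See Appendix D.

## 5 Conclusion

Plan witnesses strengthen the converse of [1] in every finite POMDP. For the two classes in Theorem 2, they reduce the exponent of the memory–performance curve to a static problem, and recursive updating costs only $o(B)$ further bits. The characterization is variational. We do not give a closed form in general or prove that the lower and upper exponents coincide. For arbitrary controlled models, Proposition 2 shows that a tight converse must couple the memory constraints at different times.

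## Appendix A. Proof of Theorem 1

For a nonempty set $\Gamma$ of at most $M$ plans,
$$\min_{\sigma\in\Gamma}R_n(x,\sigma)\ge\eta(x)-\sum_{\sigma\in\Gamma}\big(\eta(x)-R_n(x,\sigma)\big)_+.$$
Taking expectations gives
$$\Phi_n(\mu,M)\le\mathbb E\min_{\sigma\in\Gamma}R_n(X,\sigma).\tag{3}$$
We write $f_\Gamma(x)=\min_{\sigma\in\Gamma}R(x,\sigma)$.

**Lemma 1 (Duality and rounding).**

*(i) For finite $n$, $\Phi_n(\mu,M)$ is the minimum of $\mathbb E\sum_\sigma\phi(\sigma\mid X)R_n(X,\sigma)$ over kernels $\phi$ and distributions $\nu$ with $\phi(\sigma\mid x)\le M\nu(\sigma)$.*

*(ii) For each integer $L\ge1$, some set $\Gamma$ of at most $LM$ plans satisfies $\mathbb Ef_\Gamma(X)\le\Phi_\infty(\mu,M)+2^{-L}$.*

*Proof.* (i) Keep one plan for each behavior over the first $n$ steps. The minimum is then a feasible finite linear program. Attach multipliers $\mu(x)\eta(x)$ to the constraints $\sum_\sigma\phi(\sigma\mid x)=1$. Minimizing the Lagrangian over $0\le\phi\le M\nu$ and then over $\nu$ gives (2). Replacing $\eta$ by $\eta_+$ cannot decrease (2), so strong duality proves the claim.

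(ii) Take an optimal pair $(\phi,\nu)$ and sample $LM$ plans independently from $\nu$. Given $x$, accept a sample $\sigma$ with probability $\phi(\sigma\mid x)/(M\nu(\sigma))$. The first accepted sample has law $\phi(\cdot\mid x)$, and all samples are rejected with probability at most $\exp(-L)$. The expected regret is thus at most $\Phi_n+\gamma^n+\exp(-L)$. Take $n$ large. ∎

*Proof of Theorem 1.* (i) Realize the controller's randomness by independent seeds, one per time. Fix a window $[t,t+n)$ and all seeds used from time $t$ onward.

For $t\ge1$, each memory value $z$ now determines a plan $\sigma_z$. Given the observations and actions before time $t$, the memory $Z_t$ is independent of $S_t$. The window therefore contributes $\gamma^t\mathbb E R_n(\bar b_t,\sigma_{Z_t})$ to (1). For $t=0$, the same holds with a single plan. Apply (3), average over the seeds, and sum over the windows. Taking one infinite window at a time, and $\pi=\kappa$ in Definition 2, gives $W_e(B)\le D_e(B)$.

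(ii) Put $M=2^B$ and assume $\mathbb P(E_t)>0$. Take $(\phi,\nu)$ optimal for $n=1$, and draw $\sigma\sim\phi(\cdot\mid\bar b_t)$ with fresh randomness. Then
$$\Phi_1=\mathbb E\,g(b_t,\sigma(Y_t))\ge\eta_0\,\mathbb P(E_t)\,\mathbb P\big(\sigma(Y_t)\ne a^*(\Theta_t,Y_t)\mid E_t\big).$$
Given $E_t$, $Y_t=y$ and $\Theta_t=i$, the success probability is at most
$$\min\big\{1,\ M\nu\{\sigma:\sigma(y)=a^*(i,y)\}\big\}.$$
These numbers sum to at most $M$ over $i$, because the actions are distinct. Given $E_t$ and $Y_t=y$, the success probability is thus at most the mass of the $M$ most likely labels.

Let $\tilde Z$ be the rank of $\Theta_t$ in this ordering, truncated at $M$, and let $\tilde Z=1$ outside $E_t$. This is an admissible summary, and a decoder using $(\tilde Z,Y_t)$ attains that success probability. Fano's inequality for this decoder gives $F_t^\kappa\le\gamma^t\Phi_1$. ∎

## Appendix B. Proof of Proposition 1

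**[Model.]** Put $\lambda=2^{-1/2}$. The state is $(X_t,Y_t)$, where $X_t$ is the hidden sign and $X_{-1}$ is uniform. The prior $\bar b_t$ is an affine function of
$$\theta_t=\frac{\mathbb E[X_{t-1}\mid Y_{0:t-1}]}{1-\lambda}=\sum_{i<t}\lambda^iY_{t-1-i}\in[-4,4].$$
For $w\in\{\pm1\}^n$, define the depth-$n$ threshold $k_w=-\sum_{i=1}^n2^{i/2}w_i$. Starting from $\theta$ and observing $w$, the hidden sign has mean $(1-\lambda)\lambda^n(\theta-k_w)$. Hence
$$R(\theta,\sigma)=\frac{1-\lambda}{\gamma}\sum_{n\ge1}\Big(\frac{\gamma\lambda}2\Big)^n\sum_{|w|=n}|\theta-k_w|\,\mathbf 1\{\sigma(w)(\theta-k_w)<0\}.\tag{4}$$

*Spacing.* A nonzero integer pair $(p,q)$ has $|p^2-2q^2|\ge1$, so
$$|p+\sqrt2q|\ge(|p|+\sqrt2|q|)^{-1}.\tag{5}$$
Two distinct strings of length $n$ have thresholds differing by such a number, with $p,q=O(2^{n/2})$. The depth-$n$ thresholds are therefore $\Omega(2^{-n/2})$-separated, as in [16]. By rescaling, $\theta_t$ is uniform on $2^t$ points that are $\Omega(2^{-t})$-separated.

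*Density.* The depth-$2j$ thresholds are all numbers $2p+\sqrt2q$ with $p,q$ odd and $|p|,|q|<2^j$. Let $j$ be large and put $N=2^{j-2}$. Dirichlet's theorem gives a reduced fraction $a/b$ with $b\le N$ and $|b\lambda-a|\le1/N$. Inequality (5) forces $b=\Omega(N)$. Thus the multiples $l\lambda$ with $0\le l<N$ are $O(1/N)$-dense modulo one.

Writing $p=2p'+1$ and $q=2l+1$ gives $2p+\sqrt2q=2+\sqrt2+4(p'+l\lambda)$. When this number lies in $[-5,5]$, the condition $|p|<2^j$ holds automatically. So the depth-$2j$ thresholds are $O(2^{-j})$-dense in $[-4,4]$.

*Lower bound.* Take $t=B+1$ and $j=B+j_0$, with $j_0$ a large constant. The middle third between any two values of $\theta_t$ contains a depth-$2j$ threshold. By (4), there is $\eta=\Omega((\gamma^2/16)^B)$ such that each plan has regret below $\eta$ at no more than one value of $\theta_t$. The constant witness $\eta$ has value at least $\eta-2^B2^{-t}\eta=\eta/2$. Hence $W_e(B)=\Omega((\gamma^3/16)^B)$.

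*Upper bound.* Cut the range of $\theta$ at all thresholds of depth at most $2j$. This gives $O(2^j)$ intervals of length $O(2^{-j})$. On one interval, the plan optimal at its midpoint errs only at deeper thresholds inside the interval. There are $O(2^{n/2-j})$ of these at depth $n>2j$. Its regret throughout the interval is therefore
$$O\Big(4^{-j}\sum_{n>2j}(\gamma/2)^n\Big)=O\big((\gamma^2/16)^j\big).$$
Store the history exactly until time $j$. Thereafter, at each step, merge the memory–observation pairs whose conditional priors lie in the same interval. By Lemma 3 below, the merge at time $t$ loses $O(\gamma^t(\gamma^2/16)^j)$. Sum over $t>j$ and take $j=B-O(1)$. Together with $W_e\le D_e$, this proves the proposition. ∎

## Appendix C. Proof of Theorem 2

Put $M=2^B$ and $T=\lceil L/\log(1/\gamma)\rceil$, so that $\gamma^T\le2^{-L}$.

### C.1 Two States per Observation

**Lemma 2 (Pruning on a segment).** *Let $\Gamma,\tilde\Sigma$ be finite nonempty sets of plans and let $0<\delta\le1$. For each segment in $\Delta(\mathcal S)$, there is $\Sigma\subseteq\tilde\Sigma$ of size $O(|\Gamma|L^2/\delta)$ such that, on the segment,*
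$$f_\Sigma\le(1+\delta)f_{\tilde\Sigma}+4f_\Gamma+4\cdot2^{-L}.$$

*Proof.* For $\tau\in\Gamma$ and $j\in\{0,\dots,L\}$, consider the points of the segment where $R(x,\tau)\le2^{-j}$. By convexity, this set is empty or is a subsegment $x_\lambda=(1-\lambda)x_0+\lambda x_1$, $0\le\lambda\le1$. Define
$$c_\sigma(\lambda)=(1-\lambda)R(x_0,\sigma)+\lambda R(x_1,\sigma).$$
The difference $c_\sigma(\lambda)-R(x_\lambda,\sigma)$ is nonnegative and does not depend on $\sigma$. Taking $\sigma=\tau$ bounds it by $2^{-j}$.

Use the grid of points $\lambda'$ with odds $\lambda'/(1-\lambda')=(1+\delta)^i$, $|i|\le\lceil L/\delta\rceil$. At each grid point, add to $\Sigma$ a minimizer of $c_\sigma(\lambda')$ over $\tilde\Sigma$. Doing so for all $\tau,j$ gives the stated size.

Suppose $\lambda$ lies between two grid points, and let $\lambda'$ be the lower one. With $p=(1-\lambda)/(1-\lambda')$, every plan satisfies
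$$p\,c_\sigma(\lambda')\le c_\sigma(\lambda)\le(1+\delta)p\,c_\sigma(\lambda').$$
Any other $\lambda$ is within $2^{-L}$ of an extreme grid point, and each $c_\sigma$ is $1$-Lipschitz. In both cases,
$$f_\Sigma(x_\lambda)\le(1+\delta)\big(f_{\tilde\Sigma}(x_\lambda)+2^{-j}\big)+2\cdot2^{-L}.$$
Finally, every $x$ lies in one of these subsegments with $2^{-j}\le2f_\Gamma(x)+2^{-L}$. ∎

*Proof of Theorem 2(a).* Each posterior is supported on the states compatible with the last observation. For $t\ge1$, the prior $\bar b_t$ therefore lies on one of at most $|\mathcal Y||\mathcal A|$ fixed segments. Fix a policy $\pi$, and let $\Gamma_t$ be given by Lemma 1(ii) for $\mu_t^\pi$.

We construct sets of plans backward in time. Let $\Sigma_T$ contain one constant plan. Let $\tilde\Sigma_t$ consist of all plans that choose, from the first observation, an action and a continuation in $\Sigma_{t+1}$. For $t\ge1$, obtain $\Sigma_t$ by applying Lemma 2 on each segment, with $\Gamma_t$ and $\delta=1/T$, and taking the union. Let $\Sigma_0$ contain the best plan of $\tilde\Sigma_0$ at $\xi$.

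Each set has size $O(L^4M)$. Storing the current plan's index implements the plan in $\Sigma_0$ within the stated budget.

Put $G_t=\gamma^t\mathbb E^\pi f_{\Sigma_t}(\bar b_t)$. For each observation, the best choice of action and continuation is at least as good as using the action of $\pi$. Hence
$$\gamma^t\mathbb E^\pi f_{\tilde\Sigma_t}(\bar b_t)\le\gamma^t\mathbb E^\pi g(b_t,A_t)+G_{t+1}.$$
Lemmas 1 and 2 now give
$$G_t\le(1+1/T)\big(\gamma^t\mathbb E^\pi g(b_t,A_t)+G_{t+1}\big)+4\gamma^t\Phi_\infty(\mu_t^\pi,M)+8\cdot2^{-L}.$$
Since $G_T\le2^{-L}$ and $(1+1/T)^T<3$, identity (1) bounds the controller's loss by
$$G_0\le3\Big(V^*-V^\pi+4T\sup_t\gamma^t\Phi_\infty(\mu_t^\pi,M)+9T\,2^{-L}\Big).$$
Take the infimum over $\pi$. ∎

### C.2 Preliminaries for Action-Independent Models

Define linear maps
$$(\mathsf P_yx)(s')=\gamma\sum_sx(s)O(y\mid s)P(s'\mid s),$$
and let $\mathsf P_u$ apply them successively along a string $u$. For a nonempty string $w=uy$, set
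$$\ell_{w,a}(x)=\sum_s(\mathsf P_ux)(s)O(y\mid s)r(s,a),\qquad g_{w,a}=\max_{a'}\ell_{w,a'}-\ell_{w,a}.$$
Actions do not affect the dynamics, so each decision can be optimized separately:
$$U=\sum_w\max_a\ell_{w,a},\qquad R(\cdot,\sigma)=\sum_wg_{w,\sigma(w)},\qquad \ell_{uw,a}=\ell_{w,a}\circ\mathsf P_u.\tag{6}$$
These formulas extend $U$ and $R(\cdot,\sigma)$ to positively homogeneous, subadditive functions on $\mathbb R_+^d$. Write $\|\ell\|_\infty=\max_s|\ell(\delta_s)|$ and $m_w=\max_a\|\ell_{w,a}\|_\infty$. Then $\sum_wm_w\le\sum_sU(\delta_s)\le d$.

A *list* is a finite family $\mathbf x=(x_\omega)_{\omega\in\Omega}$ in $\mathbb R_+^d$ of total mass at most one. For $K\subseteq\Omega$, put $x_K=\sum_{\omega\in K}x_\omega$. Let $\sigma_K(w)$ be the first action, in a fixed order, that maximizes $\ell_{w,a}(x_K)$. The cost of a partition $\mathcal K$ of $\Omega$ is
$$\operatorname{cost}(\mathcal K)=\sum_{K\in\mathcal K}\sum_{\omega\in K}R(x_\omega,\sigma_K)=\sum_\omega U(x_\omega)-\sum_{K\in\mathcal K}U(x_K).$$
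The plan $\sigma_K$ minimizes the total regret on $K$. Thus refining a partition, or restricting it to a subset, does not increase its cost. Let $\operatorname{opt}(\mathbf x,N)$ be the least cost with at most $N$ cells. It is also the least total regret achievable with $N$ plans.

A *merging controller* uses times $0=t_0<t_1<\cdots$ and lists $\mathbf z^i$, starting from $\mathbf z^0=(\xi)$. For $t\ge t_i$, let $\mathbf z^i(t)$ list all vectors $\mathsf P_uz$, where $z$ is an entry of $\mathbf z^i$ and $|u|=t-t_i$. Between $t_i$ and $t_{i+1}$, the controller stores the index of $z$ and the new observations $u$, and follows the optimal plan for $z$. At $t_{i+1}$, it keeps only its cell in a partition $\mathcal K_{i+1}$ of $\mathbf z^i(t_{i+1})$. The cell sums form $\mathbf z^{i+1}$.

**Lemma 3 (Loss of merging).** *A merging controller has loss $\sum_i\operatorname{cost}(\mathcal K_i)$.*

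*Proof.* Each entry of $\mathbf z^i(t)$ is $\gamma^t$ times the joint probability vector of $S_t$ and the corresponding memory value. Let $\pi_i$ perform only the first $i$ merges, so that $\pi_0$ is optimal. The policies $\pi_i$ and $\pi_{i+1}$ agree before $t_{i+1}$. By (6), their later earnings are the sums of $U$ over $\mathbf z^i(t_{i+1})$ and over $\mathbf z^{i+1}$, respectively. The difference is $\operatorname{cost}(\mathcal K_{i+1})$. Sum over $i$, using discounting to pass to the limit. ∎

Until the end of Section C.3, lists have at most $2^L$ entries. Put $\zeta=4^{-L}$ and define
$$\mathcal V(K)=\{x_\omega:\omega\in K\}\cup\{\zeta\delta_s:s\in\mathcal S\},\qquad\|\ell\|_K=\max_{v\in\mathcal V(K)}|\ell(v)|.$$
Call a nonempty set $K$ *regular* if, for every linear $\ell$ and every nonempty $K'\subseteq K$,
$$\|\ell\|_K\le d\,(|K|/|K'|)^{\sqrt L}\,\|\ell\|_{K'}.\tag{7}$$
On a regular set, a linear functional that is small on a sizeable subset is controlled everywhere.

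**Lemma 4 (Regular decomposition).** *Every subset of $\Omega$ can be partitioned into at most $\lceil L2^{2d\sqrt L}\rceil$ regular sets. A regular set stays regular when one map $\mathsf P_u$ is applied to all its entries.*

*Proof.* Let $\operatorname{vol}(K)$ be the largest absolute determinant of $d$ vectors from $\mathcal V(K)$. It lies in $[\zeta^d,1]$. For $K'\subseteq K$, expand a vector of $\mathcal V(K)$ in a basis attaining $\operatorname{vol}(K')$. Cramer's rule bounds each coefficient by $\operatorname{vol}(K)/\operatorname{vol}(K')$ in absolute value. Therefore
$$\|\ell\|_K\le d\,\frac{\operatorname{vol}(K)}{\operatorname{vol}(K')}\,\|\ell\|_{K'}.$$

Within the remaining set $\Omega'$, choose a nonempty $K$ maximizing $|K|^{\sqrt L}/\operatorname{vol}(K)$. Comparison with its subsets proves (7). Comparison with $\Omega'$ gives $|K|\ge2^{-2d\sqrt L}|\Omega'|$. Remove $K$ and repeat. After the stated number of steps, at most $2^L\exp(-L)<1$ entries remain.

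For the last assertion, apply (7) to $\ell\circ\mathsf P_u$ and use $\|\ell\circ\mathsf P_u\|_\infty\le\|\ell\|_\infty$. ∎

### C.3 Merging Preserves Compressibility

The following lemma is the main step. Its bounds do not depend on the number of cells in $\mathcal K$.

**Lemma 5 (One plan serves many cells).** *There are $c_0\in(0,1/4)$ and $\Lambda_0=2^{O(L^{1-c_0})}$, with constants depending only on $d$ and $|\mathcal A|$, for which the following holds. Let $\mathcal K,\mathcal J$ be partitions of $\Omega$ into regular sets, and let $N=|\mathcal J|$. Then some plan $\sigma$ and some union $G$ of cells of $\mathcal K$ satisfy*
$$|G|\ge\frac{|\Omega|}{\Lambda_0N},\qquad\frac1{|G|}\sum_{\omega\in G}R(x_\omega,\sigma)\le\Lambda_0\bar\epsilon,$$
*where $\bar\epsilon=\zeta+\big(\operatorname{cost}(\mathcal K)+\operatorname{cost}(\mathcal J)\big)/|\Omega|$.*

*Proof.* Write $A=|\mathcal A|$. Form a bipartite multigraph on $\mathcal K\sqcup\mathcal J$ in which each $\omega$ is an edge joining its two cells $K(\omega)$ and $J(\omega)$. Run a simple random walk $K_0,K_1,\dots$, starting at $K\in\mathcal K$ with probability $|K|/|\Omega|$. Its $i$th edge $\omega_i$ is drawn uniformly from $K_{i-1}$, and is marginally uniform on $\Omega$.

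For each $w$ and $a$, the set of vectors at which $a$ is the first maximizer of $\ell_{w,\cdot}$ is an intersection of at most $A-1$ open or closed halfspaces. These sets have VC dimension bounded in terms of $d,A$. By [15], there is $k=k(d,A)\ge1$ with the following property: under any distribution, with probability at least $1/2$, the empirical frequencies of $k$ independent samples approximate the probabilities of all these sets within $1/(2A)$.

*Step 1: choosing the length of the walk.* Let $h_n=H(K_n\mid K_0)\in[0,L]$, and put
$$\beta=1+\frac1{2k},\qquad c_0=\tfrac14\log\beta,\qquad m=\lceil\tfrac14\log L\rceil,\qquad s=L\beta^{1-m}\le\beta L^{1-c_0}.$$
Some $n=2^i-1$ with $1\le i\le m$ satisfies
$$h_{2n+1}\le\beta h_n+s.\tag{8}$$
Otherwise, iteration would give $h_{2^{m+1}-1}>\beta^{m-1}s=L$. Fix such an $n$. It is odd and at most $2L^{1/4}$. Let $\rho_K$ be the law of $K_n\in\mathcal J$ given $K_0=K$.

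*Step 2: an action that is common at the end of the walk is good at its start.* Put $\lambda=d(8nA)^{\sqrt L}$ and
$$\epsilon_w(\omega)=g_{w,\sigma_{K(\omega)}(w)}(x_\omega)+g_{w,\sigma_{J(\omega)}(w)}(x_\omega)+\zeta m_w,$$
$$E_w(K)=\mathbb E\Big[\sum_{i=1}^n\epsilon_w(\omega_i)\,\Big|\,K_0=K\Big].$$
We claim that, for all $w$, $a$ and $K\in\mathcal K$,
$$\rho_K\{J:\sigma_J(w)=a\}\ge\frac1{2A}\quad\Longrightarrow\quad\frac1{|K|}\sum_{\omega\in K}g_{w,a}(x_\omega)\le17A\lambda^nE_w(K).\tag{9}$$

For a cell $F$ of either partition, let $\ell_F=\ell_{w,\sigma_F(w)}-\ell_{w,a}$. For $\omega\in F$,
$$|\ell_F(x_\omega)-g_{w,a}(x_\omega)|\le\epsilon_w(\omega),\qquad\zeta\|\ell_F\|_\infty\le\epsilon_w(\omega).\tag{10}$$
Call $\omega\in F$ *low in $F$* if $\lambda\big(g_{w,a}(x_\omega)+\epsilon_w(\omega)\big)<\|\ell_F\|_F$. If the set $F'$ of low entries is nonempty, (10) gives $\lambda\|\ell_F\|_{F'}<\|\ell_F\|_F$. Regularity then forces $|F'|<|F|/(8nA)$.

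Condition on $K_0=K$. The probability that some $\omega_i$, $i\le n$, is low in $K_{i-1}$ is at most $1/(8A)$. By Markov's inequality, so is the probability that $\sum_{i\le n}\epsilon_w(\omega_i)>8AE_w(K)$. Under the hypothesis of (9), some path avoids both events and ends with $\sigma_{K_n}(w)=a$.

On this path, $\ell_{K_n}=0$. Since $\omega_i$ lies in both $K_{i-1}$ and $K_i$, (10) gives
$$\|\ell_{K_{i-1}}\|_{K_{i-1}}\le\lambda\big(g_{w,a}(x_{\omega_i})+\epsilon_w(\omega_i)\big)\le\lambda\big(\|\ell_{K_i}\|_{K_i}+2\epsilon_w(\omega_i)\big).$$
Hence $\|\ell_K\|_K\le16A\lambda^nE_w(K)$. The average of $\epsilon_w$ over $K$ is at most $E_w(K)$, so (10) proves (9).

*Step 3: voting.* Call $(j_1,\dots,j_k)\in\mathcal J^k$ *faithful for $K$* if, for all $w,a$, the frequency of $\sigma_{j_l}(w)=a$ is within $1/(2A)$ of its $\rho_K$-probability. Independent samples from $\rho_K$ are faithful with probability at least $1/2$.

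A tuple defines a plan $\sigma$ by a plurality vote at each $w$. The winning action receives at least $k/A$ votes. If the tuple is faithful for $K$, summing (9) over $w$ gives
$$\frac1{|K|}\sum_{\omega\in K}R(x_\omega,\sigma)\le\chi(K):=17A\lambda^n\sum_wE_w(K).\tag{11}$$
The right side does not depend on the tuple. Since every $\omega_i$ is uniform on $\Omega$,
$$\mathbb E\chi(K_0)\le17A\lambda^nnd\,\bar\epsilon.\tag{12}$$

*Step 4: one tuple is faithful for many cells.* Given $K_0$, draw $J,J'$ independently from $\rho_{K_0}$. Let $p(j'\mid j)=\mathbb P(J'=j'\mid J=j)$. By reversibility, $(J,J')$ has the law of $(K_1,K_{2n+1})$. The Markov property gives
$$H(J'\mid J)=H(K_{2n+1}\mid K_1,K_0)\le h_{2n+1}.$$
The ratio $Z=\rho_{K_0}(J')/p(J'\mid J)$ therefore satisfies $\mathbb E\log Z\le h_{2n+1}-h_n$. Also $\mathbb E[1/Z]\le1$. Since $(\log z)_+\le z$,
$$\mathbb E(\log Z)_+=\mathbb E\log Z+\mathbb E\big(\log(1/Z)\big)_+\le h_{2n+1}-h_n+1.$$

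Let $\tau_K$ be the law of $k+1$ independent samples $j_0,\dots,j_k$ from $\rho_K$, conditioned on the last $k$ being faithful for $K$. Then $\tau_K\le2\rho_K^{\otimes(k+1)}$, and $j_0$ still has law $\rho_K$. Compare $\tau_K$ with the distribution
$$\nu(j_0,\dots,j_k)=\frac1N\prod_{l=1}^kp(j_l\mid j_0),$$
which does not depend on $K$. On the support of $\tau_K$,
$$\log\frac{\tau_K}{\nu}\le1+\log N+\log\rho_K(j_0)+\sum_{l=1}^k\Big(\log\frac{\rho_K(j_l)}{p(j_l\mid j_0)}\Big)_+.$$
Taking expectations and using (8),
$$\begin{aligned}\mathbb E\,\mathrm{KL}(\tau_{K_0}\|\nu)&\le1+\log N-h_n+2k(h_{2n+1}-h_n+1)\\&\le\log N+1+2k(1+s)=:I_0.\end{aligned}$$

Call $K$ *cheap* if $\chi(K)\le(I_0+1)\mathbb E\chi(K_0)$. The cell $K_0$ is cheap with probability at least $I_0/(I_0+1)\ge1/2$. Conditional on this event, the mean divergence is thus at most $I_0+1$.

The law $\tau_K$ is supported on tuples faithful for $K$. By the log-sum inequality, these tuples have $\nu$-probability at least $2^{-\mathrm{KL}(\tau_K\|\nu)}$. Jensen's inequality and averaging over $\nu$ now give one tuple that is faithful for cheap cells of total probability at least $2^{-I_0-2}$.

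Let $G$ be the union of those cells, and let $\sigma$ be the tuple's plurality plan. Then $|G|\ge2^{-I_0-2}|\Omega|$. By (11) and (12), the average regret on $G$ is at most $17A\lambda^nnd(I_0+1)\bar\epsilon$. Finally,
$$I_0=\log N+O(L^{1-c_0})=O(L),\qquad n\log\lambda=O(L^{3/4}\log L)=O(L^{1-c_0}),$$
which gives both bounds. ∎

**Lemma 6 (Merging lemma).** *There is an integer $\Lambda=2^{O(L^{1-c_0})}$ such that, for every $N\ge1$ and every partition $\mathcal K$ of a list $\mathbf x$ into regular sets,*
$$\operatorname{opt}\big((x_K)_{K\in\mathcal K},\Lambda N\big)\le\Lambda\big(\operatorname{cost}(\mathcal K)+\operatorname{opt}(\mathbf x,N)+2^{-L}\big).$$

*Proof.* Fix a partition $\mathcal J$ attaining $\operatorname{opt}(\mathbf x,N)$. Put $\epsilon=\operatorname{cost}(\mathcal K)+\operatorname{cost}(\mathcal J)$ and $\Lambda_1=\lceil L2^{2d\sqrt L}\rceil$.

Start with $\Omega_0=\Omega$. At stage $i$, the remaining set $\Omega_i$ is a union of cells of $\mathcal K$. Restrict $\mathcal J$ to $\Omega_i$ and refine it into at most $\Lambda_1N$ regular sets by Lemma 4. Apply Lemma 5, assign its plan to the resulting set $G_i$, and remove $G_i$.

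Each stage removes a fraction at least $1/(\Lambda_0\Lambda_1N)$ of the remaining entries. So at most $\lceil L\Lambda_0\Lambda_1N\rceil$ plans are used. By comparison with the harmonic series, their total regret is at most
$$\Lambda_0\sum_i|G_i|\Big(\frac{\epsilon}{|\Omega_i|}+\zeta\Big)\le\Lambda_0\big((L+1)\epsilon+2^{-L}\big).$$
Every cell $K$ receives a single plan $\sigma$, and $R(x_K,\sigma)\le\sum_{\omega\in K}R(x_\omega,\sigma)$. ∎

### C.4 Performance Bounds

*Proof of Theorem 2(b).* Lists up to time $T$ have at most $|\mathcal Y|^T$ entries. We apply Lemmas 4–6 with $\max\{L,\lceil T\log|\mathcal Y|\rceil\}=O(L)$ in place of $L$, and take $\Lambda$ at least as large as the bound in Lemma 4.

Choose the block length $b=\lceil T/L^{c_0/2}\rceil$. Merge at times $t_i=ib$ for $1\le i\le m$, where $m=\lfloor T/b\rfloor\le L^{c_0/2}$. Put
$$N_i=\Lambda^iLM,\qquad\epsilon_i=(3\Lambda)^i\big(W_e(B)+2^{-L}\big).$$
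We construct lists $\mathbf z^i$, each with at most $N_i$ entries, such that
$$\operatorname{opt}(\mathbf z^i(t),N_i)\le\epsilon_i\qquad(t_i\le t\le T).\tag{13}$$
The entry $\mathsf P_u\xi$ of $\mathbf z^0(t)$ equals $\gamma^t\mathbb P(u)$ times the prior after $u$. Thus Lemma 1(ii) gives (13) for $i=0$.

Assume (13) for some $i<m$. Take an optimal partition of $\mathbf z^i(t_{i+1})$ with at most $N_i$ cells and refine it into regular sets. The resulting partition $\mathcal K_{i+1}$ has at most $N_{i+1}$ cells and cost at most $\epsilon_i$. It defines $\mathbf z^{i+1}$.

Fix $t_{i+1}\le t\le T$. The sets $K\times\{u\}$, with $K\in\mathcal K_{i+1}$ and $|u|=t-t_{i+1}$, partition $\mathbf z^i(t)$. They are regular by Lemma 4, and their sums form $\mathbf z^{i+1}(t)$. This partition costs at most $\epsilon_i$, because (6) gives
$$\sum_{|u|=t-t_{i+1}}R\big(\mathsf P_ux,\sigma_K(u\,\cdot)\big)\le R(x,\sigma_K).$$
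Lemma 6 yields
$$\operatorname{opt}(\mathbf z^{i+1}(t),N_{i+1})\le\Lambda(2\epsilon_i+2^{-L})\le\epsilon_{i+1},$$
which completes the induction.

Run the merging controller until time $T$, and use a fixed action afterward. It needs at most $N_m|\mathcal Y|^b$ states. By Lemma 3, its loss is at most $m\epsilon_m+2^{-L}$. Both $m\log(3\Lambda)$ and $b\log|\mathcal Y|$ are $O(L^{1-c_0/2})$. This proves the result with $c=c_0/2$. ∎

*Proof of Corollary 1.* The inequality $W_e\le D_e$ gives one direction. For the other, fix an integer $a\ge2$ and take $L=aB$. Theorem 2 supplies increasing budgets $B'=B+o(B)$ with
$$\log\frac1{D_e(B')}\ge\min\Big\{\log\frac1{W_e(B)},\ aB\Big\}-o(B).$$
Consecutive budgets $B'$ have ratio tending to one, and $D_e$ is nonincreasing. Each of the lower and upper exponents of $D_e$ is therefore at least the minimum of $a$ and the corresponding exponent of $W_e$. Let $a\to\infty$. ∎

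## Appendix D. Proof of Proposition 2

**[Model.]** There are at most two rounds. At each step of a round, with probability $1/2$, the observation is a uniform vector in $\{0,1\}^m$. Otherwise it is a uniform query $i\in\{1,\dots,m\}$, which ends the round.

For each coordinate $i$, the state holds two hidden bits $\beta_i,\beta_i'$, both zero at the start of a round. When a vector is observed, each bit independently copies its $i$th coordinate with probability $1/2$. Given the observations, $\beta_i$ and $\beta_i'$ are independent with a common mean $\theta_i$. After $n$ vectors, $\theta$ is uniform on $\{0,2^{-n},\dots,1-2^{-n}\}^m$.

At the first query, the controller either accepts or restarts. A restart begins the second round, whose query must be accepted. Accepting query $i$ pays $-\beta_i\beta_i'$. All later observations are blank, and the controller chooses bits $a_1,a_2,\dots$. The $j$th choice pays
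$$a_j\big(\beta_i+\beta_i'-\mathbf 1\{G=j\}-2a_G\mathbf 1\{G<j\}\big),$$
where $G$ is hidden and independent, with $\mathbb P(G=j)=2^{-j}$. All other rewards are zero. Finitely many states suffice, since one need only record whether $G$ is past, present or future, and the bit $a_G$.

Put $\alpha=\sum_j2^{-j}a_j$. We have $\alpha^2=\sum_j2^{-j}a_j\big(2^{-j}+2\sum_{l<j}2^{-l}a_l\big)$. With $\gamma=1/2$, accepting query $i$ at time $t$ therefore earns
$$-2^{-t}(\theta_i-\alpha)^2$$
in conditional expectation. Thus $V^*=0$.

*Upper bound on $W_e$.* Let $\pi$ accept the first query and report the terminating binary expansion of $\theta_i$. Fix a time $t$.

If no query occurred before $t$, one plan is optimal for all such histories: restart, then answer the second query exactly. If the query occurred at time $n<t$, use the plan that reports the next $B$ correct digits and then zeros. Its discounted loss is at most $2^{-n}4^{-B}$, and is zero if $n\le B$.

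These $2^B+1$ plans have expected discounted regret at most
$$\sum_{n>B}2^{-n-1}2^{-n}4^{-B}=O(16^{-B}).$$
By (3), $W_e(B+1)=O(16^{-B})$. Storing the plan's index at time $t$ also proves the last assertion of the proposition.

*Lower bound on $D_e$.* Fix a $B$-bit controller and its random seeds, and let $n=\lceil(B+1)/m\rceil$. Condition on the history before either round. The round contains exactly $n$ vectors with probability $2^{-n-1}$. In that case, $\theta$ has $2^{mn}\ge2^{B+1}$ equally likely values.

The memory just before the query determines the response to each possible query. A memory value can accept and answer all $m$ queries with error below $2^{-n-1}$ for at most one value of $\theta$. Hence, with probability at least $p=2^{-n-2}/m$, the round has $n$ vectors and ends in a restart or in an error of at least $2^{-n-1}$.

Apply this to both rounds. The second cannot end in a restart. So, with probability at least $p^2$, a query accepted by time $2n+1$ is answered with error at least $2^{-n-1}$. The loss is at least
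$$p^2\,2^{-2n-1}\,4^{-n-1}=\Omega(2^{-6n})=\Omega(2^{-6B/m}),$$
with constants depending on $m$. Averaging over the seeds completes the proof. ∎
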